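# Optimal Iterative Two-Sided Sampling for Matrix Norms and Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular values of an $n\times n$ matrix $A$ are usually estimated from one-sided samples $AV$ or from a single two-sided sample $U^\top AV$. For the nuclear norm, the best known one-sided methods use about $n^{3/2}$ sample entries, and a single sketch needs $n^{2-o(1)}$. This article shows that $n^{1+o(1)}$ iteratively chosen two-sided entries estimate all unitarily invariant norms at once, to any fixed relative accuracy. For smaller budgets, one two-sided algorithm is proved optimal for every such norm among all adaptive algorithms using arbitrary linear measurements, up to a constant in the accuracy and an arbitrarily small power in the cost. The optimal cost exponent for the Schatten-$p$ norm is $1-1/(p-1)$ for even $p$ and $1$ for all other $p$.

**Keywords:** Two-sided samples · Adaptive algorithms · Unitarily invariant norms · Lower bounds

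## 1 Introduction and Motivation from Matrix Approximation

Azzam, Ong, and Struthers [1] approximate a matrix, such as a Hessian, by iteratively incorporating small two-sided samples. They charge one unit per sample entry and show that, per entry, their updates converge about as quickly as one-sided Quasi-Newton updates. Their cost model raises two questions. Can iterated two-sided samples do much better than existing one-sided methods? Could some other kind of linear measurement do better still?

This article answers both questions for the task of measuring a matrix in a unitarily invariant norm. By linearity, this includes measuring the error $A-B$ of any known approximation $B$. There are three main results.

- All unitarily invariant norms, and the singular values in the $\ell_1$ sense, can be estimated to relative error $\varepsilon$ from $\varepsilon^{-5}n^{1+o(1)}$ two-sided entries (Theorem 2). A single product $Av$ already has $n$ entries.
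- For each norm and each smaller budget, an explicit modulus determines the accuracy attainable by adaptive linear measurements (Theorems 3 and 4).
- Two-sided samples attain that accuracy. Any adaptive algorithm with $q$ linear measurements is matched, up to a constant factor, using $O(q^{1+\delta})$ two-sided entries whose choice does not depend on the norm (Corollary 1).

Section 2 states the problem and discusses earlier work. Section 3 reviews one-sided estimates, and Sect. 4 develops the two-sided algorithms. Section 5 analyzes them, Sect. 6 proves the lower bound, and Sect. 7 derives optimal sample counts.

## 2 Fundamental Problem, Sample Costs, and Terminology

Let $A\in\mathbb R^{n\times n}$ be unknown, and let $N$ be a norm invariant under left and right multiplication by orthogonal matrices. An algorithm *$D$-approximates* $N$ if, for every $A$, its output lies in $[N(A),DN(A)]$ with probability at least $2/3$. A two-sided sample $U^\top AV\in\mathbb R^{s_1\times s_2}$ costs $s_1s_2$. Each of its entries is a special *linear measurement* $\langle M,A\rangle_F$. Samples and measurements may depend on all earlier answers. Arithmetic is exact and is not charged.

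Non-adaptive estimates of Schatten norms were studied in [12,13] and classified by Yang [20]. In particular, the nuclear norm needs $n^{2-o(1)}$ non-adaptive measurements. The best one-sided methods known to us use $\tilde O(\sqrt n)$ products for this norm [3,14]. Iterating on a two-sided compression appears in [15] for testing definiteness. It also appears in [5], which obtains the upper bound $O(n^{1-1/(p-1)})$ for even Schatten norms in multi-pass streams. Adaptive lower bounds from planted rank-one matrices are given in [17] for one-sided samples and in [9] for rounds of linear measurements. For vectors, [4] characterizes the streaming cost of every symmetric norm. Theorems 3 and 4 give a characterization of this kind for adaptive measurements of matrices.

Singular values $\sigma_i(A)$ are decreasing and extended by zeros. The spectral, Frobenius, nuclear, and Ky Fan norms are $\|A\|$, $\|A\|_F$, $\|A\|_*$, and $\|A\|_{(k)}=\sum_{i\le k}\sigma_i$. Define

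$$p_j(A)=\sum_i\sigma_i^{2j},\qquad f_A(t)=\#\{i:\sigma_i>t\},\qquad d_A(z)=\sum_i\frac{\sigma_i^2}{\sigma_i^2+z}.$$

These satisfy

$$\|A\|_{(k)}=\int_0^\infty\min\{k,f_A(t)\}\,dt,\qquad d_A(t^2)\le\frac{\|A\|_*}{2t},\qquad |z\,d_A'(z)|\le d_A(z).\tag{1}$$

Ky Fan dominance [2] states that $N(A)\le N(B)$ whenever $\|A\|_{(k)}\le\|B\|_{(k)}$ for all $k$. Inside a norm, $I_m$ is padded with zeros to order $n$. A *sketch* with $s$ columns has independent $\mathcal N(0,1/s)$ entries. We write

$$\mathcal L(n)=\exp\big(O(\sqrt{\log n\log\log n})\big)=n^{o(1)}.$$

Unnumbered constants $c,C>0$ may change between lines. They depend only on the parameters $J$ and $\delta$ where these appear, and never on $n$ or $N$.

## 3 Randomized One-Sided Spectral Estimates

The method of [14] counts singular values above $t$ by estimating the trace of a smoothed step function of $t^2(A^\top A+t^2I)^{-1}$. We use three standard ingredients of such methods.

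First, for positive semi-definite $M$, a sketch $V$ with $s$ columns, and $0<\eta\le1$, the Gaussian trace estimate satisfies [16]

$$\Pr\big[\,|\mathrm{Tr}[V^\top MV]-\mathrm{Tr}M|>\eta\,\mathrm{Tr}M\,\big]\le2e^{-s\eta^2/8}.\tag{2}$$

Second, for $0<a,\xi<1/2$, some polynomial of degree $O(a^{-1}\log(1/\xi))$ is bounded by $1$ on $[-2,2]$ and within $\xi$ of $\operatorname{sign}x$ for $a\le|x|\le2$ [8]. For $1/n\le\eta\le1/4$, shifting gives a polynomial $\chi_\eta:[0,2]\to[0,1]$ of degree $O(\eta^{-1}\log n)$ with

$$\chi_\eta\ge1-n^{-3}\ \text{ on }[0,\tfrac12-\tfrac{3\eta}{16}],\qquad \chi_\eta\le n^{-3}\ \text{ on }[\tfrac12-\tfrac{\eta}{16},2].\tag{3}$$

Third, call a symmetric $P$ a *$\xi$-inverse* of a positive definite $M$ if $(1-\xi)M^{-1}\preceq P\preceq(1+\xi)M^{-1}$. For $\xi\le1/2$, Chebyshev polynomials give $\pi$ of degree $O(\sqrt{b/a}\log(1/\xi))$ with $|1-x\pi(x)|\le\xi$ on $[a,b]$. Consequently, if $aM^{-1}\preceq P\preceq bM^{-1}$, then

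$$\mathrm{Cheb}(M,P;a,b;\xi):=\pi(PM)P$$

is a $\xi$-inverse of $M$. Since this is a fixed symmetric matrix, the construction can be nested, as in [18].

## 4 Randomized Iterative Two-Sided Algorithms

A *compression* of $A$ is a matrix $U^\top AV$, or its transpose, with $U$ and $V$ known. Multiplying a vector by a compression of order $r$ is a two-sided sample of cost $r$, so the compression never has to be formed. A compression of a compression is again a compression. In the pseudocode, boxes bound the sample cost of a step and double boxes bound the total. All sketches are independent.

### 4.1 Recursive Regularized Inverse

Algorithm 1 preconditions a matrix with a smaller compression at a larger shift. Such multi-level preconditioners were developed in [6,7] to reduce running time, and [7] obtains nearly $n^2$ time for the nuclear norm. Here the levels are balanced for sample cost: a level that is $\kappa$ times smaller is visited about $\kappa$ times as often. The constant $C_1$ is large and absolute.

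> **Require:** $A\in\mathbb R^{n\times n}$, $\tau>0$, $n\le\rho\le n^2$, $0<\xi\le1/2$.
> 1. Set $\kappa=e^{\sqrt{\log n\log\log n}}$, $\rho_\ell=\rho\kappa^{-\ell}$, $\tau_\ell=(2\kappa)^\ell\tau$, and $r_\ell=\lceil C_1(\rho_\ell+\log n)\rceil$. Let $L$ be the first index with $\rho_L\le1$, and let $B_0=A$.
> 2. For $\ell=0,\dots,L-1$, draw sketches $U_\ell,V_\ell$ with $r_{\ell+1}$ columns. Define $E_\ell=U_\ell^\top B_\ell$ and $B_{\ell+1}=(E_\ell V_\ell)^\top$.
> 3. Sample $B_L$ and set $P_L=(B_L^\top B_L+\tau_L^2I)^{-1}$ …… $\boxed{r_L^2}$
> 4. For $\ell=L-1,\dots,0$, define the operators
>    - $Q_\ell=\mathrm{Cheb}\big(E_\ell E_\ell^\top+\tau_{\ell+1}^2I,\ P_{\ell+1};\ \frac13,3;\ \frac1{4\rho^2}\big)$,
>    - $R_\ell=\tau_{\ell+1}^{-2}(I-E_\ell^\top Q_\ell E_\ell)$,
>    - $P_\ell=\mathrm{Cheb}\big(B_\ell^\top B_\ell+\tau_\ell^2I,\ R_\ell;\ \frac1{12\kappa^2},3;\ \frac12\big)$.
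> 5. **return** the operator $\mathrm{Cheb}(A^\top A+\tau^2I,P_0;\frac12,\frac32;\xi)$ …… per product $\boxed{\boxed{\rho\,\mathcal L(n)\log(1/\xi)}}$

**Algorithm 1:** RI$(A,\tau,\rho,\xi)$: Recursive Inverse

### 4.2 Singular Value Estimate

Given a bound $\nu\ge\|A\|_*$ and a tolerance $\eta$, the procedure $\mathrm{Count}(\nu,\eta)$ uses the grid $t_i=(1+\eta)^i\eta\nu/n$. For each $i\ge0$ with $t_i<\nu$, it sets $P=\mathrm{RI}(A,t_i,n/\eta,\eta/16)$, draws a sketch $V$ with $\lceil100\eta^{-2}\log n\rceil$ columns, and defines

$$\hat f(t)=\mathrm{Tr}\big[V^\top\chi_\eta(t_i^2P)V\big],\qquad t_i\le t<t_{i+1}.$$

Elsewhere $\hat f=0$. The procedure returns $\hat K_k=\int_0^\infty\min\{k,\hat f(t)\}\,dt$ for $0\le k\le n$.

> **Require:** $A\in\mathbb R^{n\times n}$, $0<\varepsilon\le1/2$.
> 1. If $n$ is below an absolute constant or $\varepsilon<26/n$, read $A$ and return exact values.
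> 2. Set $\nu=\sqrt{2n}\,\|AV\|_F$ for a sketch $V$ with $\lceil400\log n\rceil$ columns. If $\nu=0$, return zeros …… $\boxed{O(n\log n)}$
> 3. While $\mathrm{Count}(\nu,1/100)$ gives $\hat K_n\le0.4\nu$, halve $\nu$, at most $\log_2n$ times …… $\boxed{n\mathcal L(n)}$
> 4. Run $\mathrm{Count}(\nu,\varepsilon/26)$.
> 5. **return** $\hat K_k$ and $\hat\sigma_k=\hat K_k-\hat K_{k-1}$ for $1\le k\le n$ …… $\boxed{\boxed{\varepsilon^{-5}n\,\mathcal L(n)}}$

**Algorithm 2:** SV: Singular Value Estimate

### 4.3 Norm Estimate on a Small Budget

Fix integers $1\le m\le n$ and $J\ge1$. Let $C_2\ge\max\{8,3C_0\}$ be an absolute integer, with $C_0$ from Proposition 1 below, and put $\gamma=3000C_2$. Let $C_3\ge2\gamma^2$ and then $C_4$ be sufficiently large integers depending only on $J$. Set $b=C_3m$ and $s=C_2b$. For $B\ne0$, define the scale $\tau_B$ by

$$\psi_B(\tau_B)=b,\qquad\text{where}\quad\psi_B(t)=\sum_i\min\Big\{\frac{\sigma_i(B)}t,\frac{\sigma_i(B)^2}{t^2}\Big\}.$$

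Algorithm 3 estimates this scale, the singular values above it, and $J$ values of $d_A$ near it. A nonzero $B\in\mathbb R^{n\times n}$ is *consistent* with these estimates if, for all $k\le n$ and $j\le J$,

$$\tau_B\le\tau\le\gamma\tau_B,\qquad \frac1{C_4}\le\frac{\|B\|_{(k)}+k\tau}{\hat K_k+k\tau}\le C_4,\qquad |d_B(z_j)-\hat d_j|\le C_4\sqrt m.\tag{4}$$

> **Require:** $A\in\mathbb R^{n\times n}$, $m$, $J$, and a norm $N$.
> 1. Define $Y=U^\top AV$ and $Y'=U'^\top AV'$ using sketches with $s$ columns.
> 2. Run SV on $Y$ with $\varepsilon=1/2$. Put $\hat K_k=\hat K_s$ for $k>s$, and $\tau=40\hat K_s/b$. If $\tau=0$, return $0$ …… $\boxed{s\mathcal L(s)}$
> 3. For $j=1,\dots,J$:
>    - set $\zeta_j=4^j\tau^2$ and $P=\mathrm{RI}(Y',\sqrt{\zeta_j},50s,1/s)$;
>    - draw $g\sim\mathcal N(0,I_s)$ and let $\hat d_j$ be $s-\zeta_jg^\top Pg$ clipped to $[0,s/8]$ …… $\boxed{s\mathcal L(s)}$
>    - set $z_j=\zeta_j(1-\hat d_j/s)^{-2}$.
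> 4. **return** $\sup\{N(B):B\text{ is consistent}\}$, or $0$ if there is no such $B$ …… $\boxed{\boxed{Cm^{1+o(1)}}}$

**Algorithm 3:** NB: Norm Estimate on a Budget

## 5 Convergence Analysis

The accuracy attainable on a budget is governed by the following quantity.

**Definition 1.** *A pair $T,T'\in\mathbb R^{n\times n}$ is admissible for $(m,J)$ if*

$$\|T\|,\|T'\|\le1,\qquad p_1(T)\ge m,\qquad p_j(T')\le p_j(T)+\sqrt m\quad(1\le j\le J).$$

*The modulus $\Delta_J(N,m)\ge1$ is the supremum of $N(T')/N(T)$ over admissible pairs.*

**Proposition 1.** *There is an absolute $C_0$ such that, if $u\ge1$ and $U$ is a sketch with $s\ge C_0(d_A(z)+u)$ columns, then with probability at least $1-e^{-u}$,*

$$\tfrac12(A^\top A+zI)\preceq A^\top UU^\top A+zI\preceq\tfrac32(A^\top A+zI).$$

*Proof.* By [10], the sample covariance of $s$ independent $\mathcal N(0,\Sigma)$ vectors has spectral error at most $C\|\Sigma\|(\sqrt{\theta}+\theta)$ with probability at least $1-e^{-u}$, where $\theta=(\mathrm{Tr}\Sigma/\|\Sigma\|+u)/s$. Apply this with $\Sigma=A^\top A(A^\top A+zI)^{-1}$, which has norm at most $1$ and trace $d_A(z)$. ∎

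The next result is a finite-sample form of the Marchenko–Pastur relation between sketching and regularization; compare [11]. Both propositions allow rectangular $A$.

**Proposition 2.** *Let $d=d_A(z)$, and let $U,V$ be independent sketches with $s$ columns. Then*

$$\mathbf E\big|d_{AV}\big(z(1-d/s)\big)-d\big|\le2\sqrt s\qquad\text{if }d\le s/4,\tag{5}$$

$$\mathbf E\big|d_{U^\top AV}\big(z(1-d/s)^2\big)-d\big|\le C\sqrt s\qquad\text{if }d\le s/8.\tag{6}$$

*Proof.* Put $x_*=1-d/s$, $\zeta=zx_*$, and $\hat d=d_{AV}(\zeta)$. Write $W=V^\top A^\top AV=\sum_i\sigma_i^2v_iv_i^\top$ with independent $v_i\sim\mathcal N(0,I_s/s)$, and let $W_i$ omit the $i$th term. The Sherman–Morrison formula gives

$$\hat d=\sum_i\varphi_i(x_i),\qquad \varphi_i(x)=\frac{\sigma_i^2x}{\zeta+\sigma_i^2x},\qquad x_i=\zeta v_i^\top(W_i+\zeta I)^{-1}v_i.$$

Let $\bar x=1-\hat d/s=\zeta\,\mathrm{Tr}[(W+\zeta I)^{-1}]/s$. Given $W_i$, the variance of $x_i$ is at most $2/s$. Its conditional mean is within $1/s$ of $\bar x$ by interlacing. Hence $\mathbf E|x_i-\bar x|\le3/\sqrt s$.

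Each $\varphi_i$ is increasing and concave with $\varphi_i(0)=0$, and $\sum_i\varphi_i(x_*)=d$. Therefore

$$|\hat d-d|\le\sum_i\frac{\varphi_i(x_*)}{x_*}\,|x_i-x_*|\le\sum_i\frac{\varphi_i(x_*)}{x_*}\Big(|x_i-\bar x|+\frac{|\hat d-d|}s\Big).$$

Since $d/x_*\le s/3$, taking expectations gives Eq. (5).

Now let $d\le s/8$. The event $\hat d>s/4$ has probability at most $16/\sqrt s$, so it contributes at most $16\sqrt s$ to Eq. (6). Otherwise, condition on $V$ and apply Eq. (5) to $(AV)^\top$ with shift $\zeta$. This bounds the expected distance from $d_{U^\top AV}(\zeta(1-\hat d/s))$ to $\hat d$ by $2\sqrt s$. By Eq. (1), replacing $\hat d$ with $d$ in the argument changes the value by at most $\frac43|\hat d-d|$. A further use of Eq. (5) gives Eq. (6). ∎

**Theorem 1 (Convergence of Algorithm 1 - RI).** *Let $n$ be sufficiently large and $\|A\|_*\le\rho\tau$. With probability at least $1-n^{-10}$, Algorithm 1 returns a $\xi$-inverse of $A^\top A+\tau^2I$. A product with this operator costs at most $\rho\,\mathcal L(n)\log(1/\xi)$ entries.*

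*Proof.* Suppose $\|B_\ell\|_*\le\rho_\ell\tau_\ell$, as holds for $\ell=0$. Put $z=\tau_{\ell+1}^2$ and $E=E_\ell$. The singular value decomposition gives $B_\ell=F_1F_2^\top$ with $\|F_1\|_F^2=\|F_2\|_F^2=\|B_\ell\|_*$. By Eq. (2), with high probability both $\|U_\ell^\top F_1\|_F^2$ and $\|V_\ell^\top F_2\|_F^2$ are at most $2\|B_\ell\|_*$. Then

$$\|E\|_*,\ \|B_{\ell+1}\|_*\le2\|B_\ell\|_*\le\rho_{\ell+1}\tau_{\ell+1},$$

which continues the induction. By Eq. (1), both $d_{B_\ell}(z)$ and $d_E(z)$ are at most $\rho_{\ell+1}$. Proposition 1, applied to $B_\ell$ and then conditionally to $E^\top$, gives

$$\begin{aligned}\tfrac12(B_\ell^\top B_\ell+zI)&\preceq E^\top E+zI\preceq\tfrac32(B_\ell^\top B_\ell+zI),\\ \tfrac12(EE^\top+zI)&\preceq B_{\ell+1}^\top B_{\ell+1}+zI\preceq\tfrac32(EE^\top+zI).\end{aligned}\tag{7}$$

For large $C_1$, these events hold at all levels with probability at least $1-n^{-10}$.

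We show by downward induction that $P_\ell$ is a $\frac12$-inverse of $M_\ell=B_\ell^\top B_\ell+\tau_\ell^2I$. This is clear for $\ell=L$. If it holds at $\ell+1$, the second line of Eq. (7) places $P_{\ell+1}$ between $\frac13$ and $3$ times $(EE^\top+zI)^{-1}$. Thus $Q_\ell$ is a $(4\rho^2)^{-1}$-inverse of $EE^\top+zI$. The Woodbury formula and $\|E\|^2\le\rho^2z$ give

$$\pm\big(R_\ell-(E^\top E+zI)^{-1}\big)\preceq\frac{I}{4\rho^2z}\preceq\tfrac12(E^\top E+zI)^{-1}.$$

The first line of Eq. (7) and $z=4\kappa^2\tau_\ell^2$ now give $(12\kappa^2)^{-1}M_\ell^{-1}\preceq R_\ell\preceq3M_\ell^{-1}$. This completes the induction.

A product with $B_\ell$, $E_\ell$, or their transposes costs at most $r_\ell$. The cost $w_\ell$ of a product with $P_\ell$ therefore satisfies

$$w_\ell\le C\kappa\log n\,(r_\ell+w_{\ell+1}),\qquad w_L\le r_L^2.$$

Since $\kappa^L\le\kappa\rho$, unrolling gives $w_0\le\kappa\rho\,(C\log n)^{L+2}$. This is $\rho\mathcal L(n)$ because $L\le1+2\log n/\log\kappa$. The last step adds a factor $O(\log(1/\xi))$. ∎

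**Theorem 2 (Convergence of Algorithm 2 - SV).** *Algorithm 2 uses at most $\varepsilon^{-5}n\,\mathcal L(n)$ entries. With probability at least $1-1/n$, its output satisfies $\sum_i|\hat\sigma_i-\sigma_i(A)|\le\varepsilon\|A\|_*$ and, simultaneously for every unitarily invariant norm,*

$$(1-\varepsilon)N(A)\le N(\operatorname{diag}\hat\sigma)\le(1+\varepsilon)N(A).$$

*Proof.* Consider $\mathrm{Count}(\nu,\eta)$ with $\nu\ge\|A\|_*$ and $1/n\le\eta\le1/4$. Every grid point satisfies $\|A\|_*\le(n/\eta)t_i$, so Theorem 1 applies.

By Weyl's inequality, the eigenvalues of $t_i^2P$ lie in $[0,2]$ and are within $\eta/16$ of the numbers $t_i^2/(\sigma_k^2+t_i^2)$. These numbers are at least $\frac12$ when $\sigma_k\le t_i$, and at most $\frac12-\frac\eta4$ when $\sigma_k>t_{i+1}$. Equations (2) and (3) give, with failure probability $O(n^{-10})$,

$$(1-2\eta)f_A(t_{i+1})\le\hat f(t_i)\le(1+\eta)f_A(t_i)+2n^{-2}.$$

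Thus both $\hat f$ and $f_A$ lie between the envelopes

$$(1-2\eta)f_A\big((1+\eta)t\big)\mathbf 1_{t\ge t_0}\quad\text{and}\quad(1+\eta)f_A\big(t/(1+\eta)\big)+2n^{-2}\mathbf 1_{t\le2\nu}.$$

Integrating and using Eq. (1),

$$\big|\hat K_k-\|A\|_{(k)}\big|\le3\eta\|A\|_{(k)}+\frac{4\eta k\nu}n,\qquad\int_0^\infty|\hat f-f_A|\,dt\le6\eta\|A\|_*+5\eta\nu.\tag{8}$$

By Eq. (2), Step 2 gives $\|A\|_*\le\nu\le\sqrt{3n}\|A\|_*$. In Step 3, Eq. (8) gives $|\hat K_n-\|A\|_*|\le0.07\nu$. Every halving therefore preserves $\nu\ge\|A\|_*$, and the loop ends before its cap with $\nu\le4\|A\|_*$.

It follows that $k\nu/n\le4\|A\|_{(k)}$. With $\eta=\varepsilon/26$, the two bounds in Eq. (8) are at most $\varepsilon\|A\|_{(k)}$ and $\varepsilon\|A\|_*$. Since $\hat K_k$ is nondecreasing and concave in $k$, it is the $k$th Ky Fan norm of $\operatorname{diag}\hat\sigma$. Ky Fan dominance proves the norm estimate. The functions $x\mapsto\min\{k,x\}-\min\{k-1,x\}$ are nondecreasing and sum to $\min\{n,x\}$, so $\sum_k|\hat\sigma_k-\sigma_k|\le\int|\hat f-f_A|$.

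A call to Count has $O(\eta^{-1}\log n)$ grid points, each with $O(\eta^{-2}\log n)$ vectors. Each vector needs $O(\eta^{-1}\log n)$ products of cost $\eta^{-1}n\mathcal L(n)$. This gives the sample count, and a union bound gives the probability. ∎

**Theorem 3 (Convergence of Algorithm 3 - NB).** *Algorithm 3 uses at most $Cm^{1+o(1)}$ entries. With probability at least $2/3$, its output lies in $[N(A),\,C\Delta_J(N,m)N(A)]$ simultaneously for every unitarily invariant $N$.*

*Proof.* The case $A=0$ is immediate. Otherwise, we first show that $A$ is consistent. Fewer than twenty events are used, each with failure probability at most $0.01$ for large $C_3,C_4$.

*The scale and the large singular values.* Normalize $\tau_A=1$, so that $d_A(1)\le\psi_A(1)=b$. Equation (5) and Markov's inequality give $d_{U^\top A}(1)\le2b$. Two applications of Proposition 1 then give

$$\tfrac14\big(\sigma_i(A)^2+1\big)\le\sigma_i(Y)^2+1\le\tfrac94\big(\sigma_i(A)^2+1\big)\quad\text{for all }i.\tag{9}$$

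Split $A=A_1+A_2$, with $A_1$ carrying the singular values above $1$. Then

$$\mathbf E\|Y\|_*\le\|A_1\|_*+\sqrt s\,\|A_2\|_F\le b+\sqrt{sb}\le s/2.$$

Hence $\|Y\|_*\le50s$, and likewise $\|Y'\|_*\le50s$.

We also have $\|Y\|_*\ge b/20$. If the singular values of $A$ above $4$ contribute at least $b/2$ to $\psi_A(1)$, this follows because Eq. (9) gives $\sigma_i(Y)\ge\sigma_i(A)/3$ for them. Otherwise $d_A(1)\ge b/10$, and Eqs. (1) and (6) give $\|Y\|_*\ge d_Y(1/4)\ge b/20$.

Theorem 2 now yields $1\le\tau\le\gamma$. Together with Eq. (9), it also yields the second condition in Eq. (4).

*The values of $d_A$.* Condition on $\tau$. Since $d_A\le s/8$ on $[1,\infty)$, continuity gives $z_*\in[\zeta_j,2\zeta_j]$ with $z_*(1-d_*/s)^2=\zeta_j$, where $d_*=d_A(z_*)$. Equation (6) gives $|d_{Y'}(\zeta_j)-d_*|\le C\sqrt s$ for all $j$.

By Theorem 1, $s-\zeta_jg^\top Pg$ has conditional mean within $1$ of $d_{Y'}(\zeta_j)$ and variance at most $8s$. Hence $|\hat d_j-d_*|\le C\sqrt s$ and $|\log(z_j/z_*)|\le C/\sqrt s$ for all $j$. Equation (1) gives the third condition in Eq. (4).

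*Comparison of consistent matrices.* It remains to bound $N(B)$ when $A$ and $B$ are both consistent. Now normalize $\tau=1$. Let $T$ and $T'$ be diagonal with entries $\min\{\sigma_i(A),1\}$ and $\min\{\sigma_i(B),1\}$.

With $a=C_4^2$, Eq. (4) gives $\|B\|_{(k)}\le a(\|A\|_{(k)}+k)$. If $\sigma_k(B)>2a$, this implies $\|B\|_{(k)}\le2a\|A\|_{(k)}$. Splitting the singular values of $B$ at $2a$ and using Ky Fan dominance,

$$N(B)\le2aN(A)+2aN(T').\tag{10}$$

Since $z_i\in[4^i,2\cdot4^i]$, the identity

$$\prod_{i\le j}\frac{\lambda}{\lambda+z_i}=\sum_{i\le j}\Big(\prod_{l\le j,\ l\ne i}\frac{z_i}{z_i-z_l}\Big)\frac{\lambda}{\lambda+z_i}$$

has bounded coefficients. Its left side is within constant factors of $\min\{\lambda,1\}^j$. Summing over squared singular values and using Eq. (4) gives

$$p_j(T')\le C\big(p_j(T)+\sqrt m\big),\qquad j\le J.$$

If $p_1(T)\ge m$, then $(T,T'/\sqrt C)$ is admissible, and $N(T)\le N(A)$.

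Suppose instead that $p_1(T)<m$. We have $2m\le b/\gamma^2\le\psi_A(1)\le b$. So at most $b$ singular values of $A$ exceed $1$, and their sum is at least $m$. Hence $\|A\|_{(k)}\ge km/b$ for $k\le m$, and $N(I_m)\le(b/m)N(A)$. Since $p_j(T')\le\psi_B(1)\le b$, the pair $(I_m,\sqrt{m/b}\,T')$ is admissible.

In both cases $N(T')\le C\Delta_J(N,m)N(A)$, and Eq. (10) completes the proof. ∎

## 6 Lower Bounds for Adaptive Measurements

The lower bound hides one spectrum inside another. Poisson sampling with matched moments is a standard device in estimation [19], and matched spectra underlie the non-adaptive bounds in [12,20]. Two further steps are needed here. Proposition 3 controls fully adaptive algorithms with the exact power of $q$. The proof of Theorem 4 then creates the required Gaussian noise without paying for it in the norm.

Below, $G,G',G_k$ are $n\times n$ standard Gaussian matrices and $x,y\sim\mathcal N(0,I_n)$. All summands are independent.

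**Definition 2.** *For random matrices $Z,Z'$, let $\operatorname{dist}_q(Z,Z')$ be the supremum of $|\Pr[\text{accept }Z]-\Pr[\text{accept }Z']|$ over randomized adaptive algorithms making at most $q$ linear measurements.*

This distance satisfies the triangle inequality. Adding the same independent random matrix to both arguments cannot increase it, since an algorithm can simulate that matrix.

**Proposition 3.** *Let $\phi(\lambda)$ be the probability that an algorithm with $q$ measurements accepts $G+\sqrt\lambda\,xy^\top$. There are coefficients $a_j$ with $|a_j|\le Cq^{j-1/2}$ such that, for all $\lambda\ge0$,*

$$\Big|\phi(\lambda)-\phi(0)-\sum_{j=1}^Ja_j\lambda^j\Big|\le C(q\lambda)^{J+1}.$$

*Proof.* By averaging, assume that the algorithm is deterministic. By Gram–Schmidt, assume that $q\le n^2$ and that its measurements $M_1,\dots,M_q$ are orthonormal. Run it on $G$. The answers $g_t=\langle M_t,G\rangle_F$ are then independent standard normals, independent of $x,y$. Put

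$$e_t=x^\top M_ty,\qquad S_t=\sum_{i\le t}g_ie_i,\qquad Q_t=\sum_{i\le t}e_i^2,\qquad w_t=|S_t|+\sqrt{Q_t}.$$

For fixed $M$, Gaussian moment bounds give $\|x^\top My\|_{L^k}\le C_k\|M\|_F$. Condition on the answers and use $\|\sum_{i\le t}g_iM_i\|_F^2=\sum_{i\le t}g_i^2$. This gives

$$\|e_t\|_{L^k}\le C_k,\qquad\|w_t\|_{L^k}\le C_k\sqrt q.\tag{11}$$

Given $x,y$, the likelihood ratio of the answers on $G+uxy^\top$ against those on $G$ is

$$\Lambda=e^{uS_q-u^2Q_q/2}=\sum_{k\ge0}u^kh_k(S_q,Q_q),$$

where the series defines the polynomials $h_k$. Majorizing it by $e^{u|S|+u^2Q/2}$ shows that

$$\sum_k|h_k(S_t,Q_t)|\,w_t^{-k}\le e^2\qquad\text{when }w_t>0.\tag{12}$$

For fixed $x,y$, each $h_k(S_t,Q_t)$ is a martingale in $t$, with increments

$$\sum_{i=1}^kh_i(g_t,1)\,e_t^i\,h_{k-i}(S_{t-1},Q_{t-1}).\tag{13}$$

*The remainder.* Let $u=\sqrt\lambda$, and let $\Pi$ be the part of the series with $k\le2J+1$. Then $\Pi-\Lambda\le e^2(uw_q)^{2J+2}$. For $uw_q\le1$, this follows by bounding the tail with Eq. (12). For $uw_q>1$, it follows by bounding $\Pi$ with Eq. (12) and using $\Lambda\ge0$. Since $\mathbf E\Pi=\mathbf E\Lambda=1$, Eq. (11) gives

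$$\mathbf E|\Pi-\Lambda|=2\,\mathbf E(\Pi-\Lambda)_+\le C(q\lambda)^{J+1}.$$

Odd terms vanish under $x\mapsto-x$. The expansion therefore holds with $a_j=\mathbf E[\mathbf 1_{\rm accept}H_q]$, where $H_t=\mathbf E_{x,y}\,h_{2j}(S_t,Q_t)$.

*The coefficients.* Define the matrix martingale $\Psi_t=\mathbf E_{x,y}[xy^\top h_{2j-1}(S_t,Q_t)]$. By Eqs. (11) to (13),

$$H_t-H_{t-1}=g_t\langle M_t,\Psi_{t-1}\rangle_F+\epsilon_t,\qquad\mathbf E\epsilon_t^2\le Cq^{2j-2}.$$

The matrix $M_t$ is determined by the first $t-1$ answers. Given those answers, $\langle M_t,\Psi_{t-1}\rangle_F$ is therefore the conditional mean of $\langle M_t,\Psi_q\rangle_F$. Jensen's inequality and two uses of Bessel's inequality give

$$\sum_t\mathbf E\langle M_t,\Psi_{t-1}\rangle_F^2\le\mathbf E\sum_t\langle M_t,\Psi_q\rangle_F^2\le\mathbf E\|\Psi_q\|_F^2\le\mathbf E\,h_{2j-1}(S_q,Q_q)^2\le Cq^{2j-1}.$$

The second use of Bessel's inequality relies on the entries of $xy^\top$ being orthonormal random variables. Martingale increments are orthogonal and $H_0=0$, so $a_j^2\le\mathbf EH_q^2\le Cq^{2j-1}$. ∎

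Let $\mu$ be a finitely supported measure on $(0,\infty)$, with moments $\mu[j]=\int\lambda^j\,d\mu$. Define $Z(\mu)=\sum\sqrt\lambda\,xy^\top$, where each atom $\lambda$ occurs a Poisson number of times with mean $\mu(\{\lambda\})$, each time with fresh $x,y$.

**Proposition 4.** *For $v>0$ and $w\ge0$,*

$$\begin{aligned}&\operatorname{dist}_q\big(\sqrt vG+Z(\mu),\ \sqrt vG+\sqrt wG'+Z(\mu')\big)\\&\qquad\le\frac C{\sqrt q}\sum_{j=1}^J\big|\mu[j]-\mu'[j]-w\mathbf 1_{j=1}\big|\Big(\frac qv\Big)^j+C\big(\mu[J+1]+\mu'[J+1]\big)\Big(\frac qv\Big)^{J+1}.\end{aligned}$$

*Proof.* First let $w=0$ and put $\mu_u=(1-u)\mu+u\mu'$. Let $\phi_u(\lambda)$ be the acceptance probability on $\sqrt vG+Z(\mu_u)+\sqrt\lambda xy^\top$. Differentiating the Poisson probabilities gives

$$\frac d{du}\phi_u(0)=\int\big(\phi_u(\lambda)-\phi_u(0)\big)\,d(\mu'-\mu)(\lambda).$$

Treat $Z(\mu_u)$ as internal randomness of the algorithm. Apply Proposition 3 at $\lambda/v$ and integrate over $u\in[0,1]$.

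For $w>0$, add an atom of mass $w/\eta$ at $\eta$ to $\mu'$ and let $\eta\to0$. Its first moment is $w$, and its higher moments tend to zero. Its matrix converges in distribution to $\sqrt wG'$ by the central limit theorem. After adding $\sqrt vG$, the densities converge pointwise, and hence in total variation by Scheffé's lemma. ∎

**Proposition 5.** *Let $\alpha$ place unit mass at each nonzero $\sigma_i(T)^2$, with multiplicity, and let $0<\theta\le1$. Then $\|N(Z(\theta\alpha))\|_{L^4}\le CnN(T)$. There is also $c_\theta>0$ such that, for every independent $R$ distributed as $-R$,*

$$\Pr\big[N(Z(\theta\alpha)+R)\ge c_\theta\,nN(T)\big]\ge c_\theta.$$

*Proof.* Let $k_i$ be the Poisson multiplicity of $\sigma_i(T)$, and put $\Gamma=\max\{1,\max_l l^{-1}\sum_{i\le l}k_i\}$. These averages form a reversed martingale, so Doob's inequality gives $\mathbf E\Gamma^8\le C$.

Write $Z=Z(\theta\alpha)=X\Sigma Y^\top$, where $\Sigma$ is diagonal and $X,Y$ are Gaussian with at most $\Gamma n$ columns. Since $f_\Sigma\le\Gamma f_T$, Eq. (1) and Ky Fan dominance give

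$$N(Z)\le\Gamma\,\|X\|\,\|Y\|\,N(T).$$

Given the multiplicities, $\|X\|\|Y\|$ has $L^4$ norm at most $C\Gamma n$. This proves the first claim.

Let $N^*$ be the dual norm. Choose $\omega$ with $N^*(\operatorname{diag}\omega)\le1$ and $\sum_i\omega_i\sigma_i(T)=N(T)$. Put $W=\sum_{i:k_i\ge1}\omega_ix_iy_i^\top$, using the vectors of the first occurrence of index $i$. Then

$$\mathbf E\langle W,Z\rangle_F=(1-e^{-\theta})n^2N(T),\qquad\|N^*(W)\|_{L^2}\le Cn.$$

Cauchy–Schwarz gives $\|N(Z)\|_{L^2}\ge c\theta nN(T)$. The Paley–Zygmund inequality, applied to $N(Z)^2$, proves the second claim for $R=0$. Adding $R$ at most halves the probability, since $N(Z+R)+N(Z-R)\ge2N(Z)$. ∎

**Theorem 4 (Lower Bound for All Adaptive Algorithms).** *Fix $0<\delta<1$ and an integer $J\ge2/\delta$. There are $c>0$ and $m_0$, depending only on $\delta$ and $J$, with the following property. If $m_0\le m\le n$ and an adaptive algorithm $D$-approximates $N$ using at most $m^{1-\delta}$ linear measurements, then*

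$$D\ge c\,\Delta_J(N,m).$$

*Proof.* Fix an admissible pair $(T,T')$, with measures $\alpha,\alpha'$ as in Proposition 5. Put $F=\alpha[1]\ge m$. Taking a median of repeated runs reduces the failure probability to any prescribed constant, using $q\le CF^{1-\delta}$ measurements.

*Adjusting moments.* The matrix $((i/J)^j)_{1\le i,j\le J}$ is invertible. Hence there is $c_0\in(0,1]$ such that every $\theta\in[0,c_0]^J$ can be written as $\theta_j=\sum_iu_i(i/J)^j$ with $|u_i|\le1$. Given a measure $\beta$, let $\beta^{(i)}$ be its image under $\lambda\mapsto i\lambda/J$. Define

$$\beta^+=\sum_{i=1}^J\beta^{(i)},\qquad\beta^-=\sum_{i=1}^J(1-u_i)\beta^{(i)}.$$

These are nonnegative measures with

$$\beta^+[j]-\beta^-[j]=\theta_j\beta[j]\quad(j\le J),\qquad\beta^\pm[J+1]\le2J\beta[J+1].\tag{14}$$

*A matrix of small norm.* Put $K=\lceil F^{\delta/12}\rceil\ge2$ and $v_k=c_0FK^{-3k}$. Let $\beta_k$ be $K^k$ times the image of $\alpha$ under $\lambda\mapsto K^{-4k}\lambda$. Then $Z(\beta_k)$ is distributed as a sum of $K^k$ copies of $K^{-2k}Z(\alpha)$. Proposition 5 gives $\mathbf EN(Z(\beta_k^+))\le CK^{-k}nN(T)$.

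Choose $L$ so large that $\sqrt{v_{L+1}}\,\mathbf EN(G)\le nN(T)$, and set

$$Z_0=Z(\alpha^+)+\sum_{k=1}^LZ(\beta_k^+)+\sqrt{v_{L+1}}\,G_{L+1}.$$

Then $\mathbf EN(Z_0)\le CnN(T)$, with $C$ independent of $L$.

*Creating Gaussian noise.* Define $\beta_k^-$ using $\theta=(c_0,0,\dots,0)$. For $k=L,\dots,1$ in turn, replace $Z(\beta_k^+)$ by $Z(\beta_k^-)+\sqrt{v_k}G_k$. At that stage the sum already contains $\sqrt{v_{k+1}}G_{k+1}$.

Since $c_0\beta_k[1]=v_k$, Eq. (14) makes the first $J$ terms in Proposition 4 vanish. Also $\beta_k[J+1]\le FK^{k-4k(J+1)}$ and $K^3\le8F^{\delta/4}$. The replacement therefore moves the matrix, in $\operatorname{dist}_q$, by at most

$$CFK^k\Big(\frac{qK^{-4k}}{v_{k+1}}\Big)^{J+1}\le CK^{-kJ}F^{1-3\delta(J+1)/4}\le CK^{-kJ}F^{-1/2}.$$

These distances sum to at most $CF^{-1/2}$.

*Inserting $T'$.* The sum now contains $\sqrt{v_1}G_1$, with $v_1\ge cF^{1-\delta/4}$. Define $\alpha^-$ using $\theta_j=c_0\min\{1,\alpha'[j]/\alpha[j]\}$. Replace $Z(\alpha^+)$ by $Z(\alpha^-)+Z(c_0\alpha')$, and call the result $Z_1$.

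By admissibility and Eq. (14), the first $J$ moments of $\alpha^+$ and $\alpha^-+c_0\alpha'$ differ by at most $\sqrt m\le\sqrt F$. Their moments of order $J+1$ are at most $CF$. Since $q/v_1\le CF^{-3\delta/4}$, Proposition 4 bounds this last distance by

$$C\frac{\sqrt{Fq}}{v_1}+CF\Big(\frac q{v_1}\Big)^{J+1}\le CF^{-\delta/4}.$$

Altogether, $\operatorname{dist}_q(Z_0,Z_1)\le Cm^{-\delta/4}$.

*Conclusion.* By Proposition 5, $N(Z_1)\ge c_1nN(T')$ with probability at least $c_1$, for a constant $c_1>0$. By Markov's inequality, $N(Z_0)\le C_5nN(T)$ with probability at least $1-c_1/8$, for a constant $C_5$. Take the failure probability of the algorithm to be $c_1/8$, and accept when its output is at least $c_1nN(T')$.

If $DC_5N(T)<c_1N(T')$, this test accepts $Z_1$ with probability at least $7c_1/8$ and $Z_0$ with probability at most $c_1/4$. For large $m$ this contradicts the distance bound. Hence $D\ge(c_1/C_5)N(T')/N(T)$ for every admissible pair. ∎

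## 7 Optimal Sample Counts

Theorems 3 and 4 involve the same modulus, which can therefore be eliminated.

**Corollary 1 (Optimality of Two-Sided Samples).** *Fix $\delta>0$. If an adaptive algorithm $D$-approximates a unitarily invariant norm using $q\ge1$ linear measurements, then $Cq^{1+\delta}$ two-sided entries suffice to $CD$-approximate it. The constant depends only on $\delta$, and the sampling procedure does not depend on the norm.*

*Proof.* Choose $\delta'\in(0,1)$ with $1/(1-\delta')<1+\delta$. Put $J=\lceil2/\delta'\rceil$ and $m=\max\{m_0,\lceil q^{1/(1-\delta')}\rceil\}$. If $m\le n$, combine Theorems 3 and 4. If $m>n$, use Theorem 2 with $\varepsilon=1/2$ and double its estimate. ∎

**Corollary 2 (Schatten Norms).** *Fix $1\le p\le\infty$ and a sufficiently large constant $D$. For both two-sided entries and general linear measurements, the optimal adaptive cost of $D$-approximating the Schatten-$p$ norm is*

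$$n^{1-\frac1{p-1}+o(1)}\ \text{ if $p$ is an even integer},\qquad n^{1+o(1)}\ \text{ otherwise}.$$

*The lower bounds, and the upper bound in the second case, hold for every fixed $D>1$.*

*Proof.* Write $\theta=m/n$. The pairs constructed below are admissible for every $J$. For a lower bound with exponent $a$, Theorem 4 reduces the claim to showing that the modulus diverges at $m=\lceil n^{a-\eta}\rceil$ for every small $\eta>0$.

Let $p$ be even and $a=1-1/(p-1)$. If $m=\lceil n^a\rceil$, every admissible $T$ has $p_{p/2}(T)\ge n\theta^{p/2}\ge\sqrt m$ by convexity. Thus $\Delta_{p/2}\le2^{1/p}$, and Theorem 3 gives the upper bound. The lower bound is trivial for $p=2$. For $p\ge4$, take $T=\sqrt\theta I_n$ and $T'=I_{\lfloor\sqrt m\rfloor}$, which give

$$\Delta_J^p\ge\tfrac12(n^a/m)^{(p-1)/2}.$$

For all other $p$, Theorem 2 gives the upper bound. If $p<2$, the pair $(I_m,\sqrt\theta I_n)$ gives $\Delta_J\ge\theta^{1/2-1/p}$. If $p=\infty$, the pair $(\sqrt\theta I_n,I_1)$ gives $\Delta_J\ge\theta^{-1/2}$.

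Finally, let $p/2=i+\beta$ with an integer $i\ge1$ and $0<\beta<1$. Take $\eta<2/p$, so that $n\theta^{p/2}\ge1$. Give $T$ exactly $\lceil n\theta^{p/2}\rceil$ singular values equal to $1$, with the rest equal to $\sqrt\theta$. Give $T'$ exactly $\lfloor n\theta^{i(1-\beta)}\rfloor$ nonzero singular values, all equal to $\theta^{\beta/2}$. Then $p_j(T')\le n\theta^{i+\beta(j-i)}$. This is at most $n\theta^j$ for $j\le i$, and at most $n\theta^{p/2}$ for $j>i$. The pair is therefore admissible, and $\Delta_J^p\ge\theta^{-\beta(1-\beta)}/6$. ∎

*Remark 1.* The exponent achieved in [5] for even $p$ is thus optimal for adaptive linear measurements, however many rounds are allowed.

*Remark 2.* For the nuclear norm, an admissible pair with $p_1(T)=F$ has $\|T\|_*\ge F$ and $\|T'\|_*\le\sqrt{2nF}$. Together with the pair above, this gives $\sqrt{n/m}\le\Delta_J\le\sqrt{2n/m}$. For $D\ge2$, the optimal adaptive cost is therefore $(n/D^2)^{1+o(1)}$ as $n/D^2\to\infty$. The non-adaptive two-sided sketch in [13] has size about $n^2/D^4$.

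## 8 Conclusions and Future Work

In the entry-counting model of [1], all unitarily invariant norms of a matrix can be estimated for the cost of $n^{o(1)}$ matrix-vector products. For every such norm, iterated two-sided samples match all adaptive linear measurement schemes, up to a constant in the approximation factor and an arbitrarily small power in the cost.

These results concern sample counts in exact arithmetic, and the algorithms have not been tested numerically. Algorithm 1 uses many sequential samples, and the final optimization in Algorithm 3 is not claimed to be efficient. It remains open whether $\mathcal L(n)$ can be replaced by a power of $\log n$, what the best dependence on $\varepsilon$ is, and whether the constant loss of accuracy in Corollary 1 can be reduced to $1+\varepsilon$.
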